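# COMMON ZEROS AND RIGIDITY OF INWARD\* MAPPINGS IN INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

Let $C$ be a convex compact set in a Hausdorff locally convex space $X$, with $\operatorname{aff}C=X$. Hoàng Tụy [14, §2.3] proved that the equation

$$0\in F(x),\qquad x\in C, \tag{*}$$

is solvable when $F$ is an upper semi-continuous mapping into $X^*$, with nonempty convex compact values, which meets the inward normal cone at every point of the algebraic boundary of $C$. He called this the *inward\* boundary condition*. It is the dual counterpart of the inward condition, for which see [11]. Other existence theorems for zeros of mappings into a dual space are given in [12].

In finite dimensions any interior point of $C$ can be the only solution of (\*). The inward condition allows the same freedom in every dimension, as the mappings $x\mapsto a-x$ show. We ask how much freedom the inward\* condition leaves when $\dim X=\infty$. The answer has three parts.

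1. One point of $C$ solves (\*) for all these mappings $F$ at once (Theorem 1). The proof uses no fixed point theorem.
2. Every point of $C$ solves (\*) for all these $F$, unless $C$ is a convex body in a reflexive Banach space, with its weak topology (Theorem 2).
3. A separable reflexive space contains a convex body carrying a *single-valued* such mapping, not identically zero, if and only if it has an equivalent norm with Kalton's property (M) (Theorem 4). One can then arrange for exactly one zero. For nonseparable spaces we prove only a necessary condition, on the separable subspaces.

The closest earlier work concerns weakly continuous duality mappings with a gauge, which Browder [2] brought into fixed point theory. Opial [10] showed that the usual norm of $L_q$, $q\ne2$, has none. Such a mapping can be integrated to a function of the norm, and the resulting identity (see [9]) gives property (M) for that same norm. In Theorem 4 the body is arbitrary, the length of the normal is arbitrary, and the mapping need be nonzero only near one point. No potential is given, and a change of norm is really needed (§3.1).

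The iterated norm used in the proof is due to Kalton [7]; see also [1]. Lemma 4 belongs to the family of embedding theorems in [8] and [3], and takes from [3] the device of averaging basis projections. According to [15, §3], Kalton suggested that spaces with property (M) embed into Fenchel–Orlicz spaces. Here we have to obtain a representation of that kind from a weaker, local condition.

All spaces are real. As in [14], $\partial_aC$ is the algebraic boundary of $C$ and

$$N_C(x)=\{v\in X^*:\ \langle v,y-x\rangle\ge0\ \ \forall y\in C\}.$$

The space $X^*$ carries the weak\* topology. A *body* in a Banach space is a closed bounded convex set with nonempty norm interior. We use standard facts from [5], among them the following two.

- A closed bounded convex set in a Banach space is weakly compact if every continuous linear functional attains its supremum on it (James).
- A nonempty bounded convex set in a reflexive space has nonempty *slices* (intersections with open half-spaces) of arbitrarily small diameter.

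## § 1. MULTIVALUED MAPPINGS

### 1. A solution independent of the equation.

In this section $X$ is an infinite-dimensional Hausdorff locally convex space and $C$ is a convex compact set with $\operatorname{aff}C=X$.

**Definition 1.** An *inward\* mapping* on $C$ is an upper semi-continuous mapping $F$ from $C$ into $X^*$, with nonempty convex compact values, such that $F(x)\cap N_C(x)\neq\emptyset$ for all $x\in\partial_aC$. A single-valued inward\* mapping is called an *inward\* field*.

By [14, Lemma 2] this is Tụy's condition.

Let $\|\cdot\|$ be the gauge of $C-C$. This set is compact, symmetric and absorbing, so $(X,\|\cdot\|)$ is a Banach space, with a topology finer than the given one. On norm-bounded sets the given topology equals $\sigma(X,X^*)$, by compactness.

For an inward\* mapping $F$ put $\sigma(x,h)=\max\{\langle v,h\rangle:v\in F(x)\}$. This function is upper semi-continuous in $x$ and sublinear in $h$. Since $F(C)$ is weak\* compact, the uniform boundedness principle gives $|\sigma(x,h)|\le M_F\|h\|$. Furthermore,

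$$0\in F(x)\iff \sigma(x,h)\ge0\quad\forall h\in X, \tag{1.1}$$

$$\sigma(x,y-x)\ge0\qquad(x\in\partial_aC,\ y\in C). \tag{1.2}$$

**Theorem 1.** There is a point $c\in C$ such that $0\in F(c)$ for every inward\* mapping $F$ on $C$.

*Proof.* I. *Case where $\partial_aC=C$.* We show that every $x\in C$ will do. Each $h\in X$ is a positive multiple of some $y-y'$ with $y,y'\in C$. For $0<s<1$, both $z=(1-s)x+sy'$ and $z+s(y-y')$ lie in $C$. Hence $\sigma(z,h)\ge0$ by (1.2). Letting $s\to0$ gives $\sigma(x,h)\ge0$.

II. *Case where $\partial_aC\ne C$.* We may assume $0\in C\setminus\partial_aC$. By Baire's theorem $0$ is then a norm interior point of $C$. The gauge $p$ of $C$ therefore satisfies $\|x\|\le p(x)\le L\|x\|$ for some $L$, and $\partial_aC=\{p=1\}$.

For each finite set $\alpha\subset X^*$ choose $u_\alpha$, annihilated by $\alpha$, with $p(u_\alpha)=1$. Then $u_\alpha\to0$ in $X$. Taking limits along an ultrafilter which refines the order filter, define

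$$r(a)=\lim_\alpha p(a+u_\alpha).$$

This function is Lipschitz. We have $r(a)\ge p(a)\ge\|a\|$ by lower semi-continuity of $p$, and also $r(a)\ge1-L\|a\|$. So $m=\inf r>0$. Choose $a_k$ with $r(a_k)<m+k^{-2}$. The points $a_k/r(a_k)$ lie in $C$. Let $c$ be one of their cluster points.

Now fix $F$ and $h\in X$. Put $t=1/k$, $b_k=a_k-th$ and $s_\alpha=p(b_k+u_\alpha)$. Since $r(a_k)<r(b_k)+t^2$, for all $\alpha$ in some member of the ultrafilter we have $s_\alpha>0$ and

$$z_\alpha=\frac{b_k+u_\alpha}{s_\alpha}\in\partial_aC,\qquad z'_\alpha=\frac{b_k+th+u_\alpha}{s_\alpha+t^2}\in C.$$

The difference $z'_\alpha-z_\alpha$ is a positive multiple of $h-tz_\alpha$. So (1.2) yields $\sigma(z_\alpha,h)\ge-tM_F$. As $z_\alpha\to b_k/r(b_k)$, it follows that

$$\sigma\big(b_k/r(b_k),\,h\big)\ge-M_F/k.$$

The $a_k$ are bounded, so $b_k/r(b_k)-a_k/r(a_k)\to0$ in norm. Hence $\sigma(c,h)\ge0$, and (1.1) applies. □

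When $r$ has a minimizer, that point is, up to sign, an asymptotic center of $(u_\alpha)$ in the sense of Edelstein [4], taken with respect to $p$.

### 2. Reflexivity.

**Theorem 2.** Suppose that $0\notin F(a)$ for some inward\* mapping $F$ on $C$ and some $a\in C$. Then $(X,\|\cdot\|)$ is reflexive, $C$ is a body in it, and the topology of $C$ is the weak topology of this Banach space. Conversely, every body in a reflexive Banach space, with the weak topology, carries an inward\* mapping $F$ with $0\notin F(a)$ for some $a$.

The first half localizes James's theorem, in the manner of [6].

*Proof.* By part I of the previous proof, $C\setminus\partial_aC$ is nonempty, and hence dense in $C$. The set where $0\notin F(x)$ is open in $C$. We may thus assume that $0$ is a norm interior point of $C$ and that $0\notin F(x)$ on

$$D=\{x\in C:\ |f_i(x)|\le1,\ i=1,\dots,n\},$$

for some $f_i\in X^*$. For each $x\in\partial_aD$ there is $f\in X^*$ with $f(x)=\max_Df=1$. Indeed, either some $\pm f_i$ will do, or $x\in\partial_aC$ and we take a negative multiple of an element of $F(x)\cap N_C(x)$.

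Let $E$ be the norm closure of $X^*$ in the Banach dual of $X$. The unit ball of $X$ is $\sigma(X,E)$-compact, so $X=E^*$ by the bipolar theorem. The polar $D^\circ=\{f\in E:f\le1\text{ on }D\}$ is a body in $E$. By the preceding paragraph, every $x\in E^*$ attains its supremum on $D^\circ$. So $D^\circ$ is weakly compact, and $E$ and $X$ are reflexive. On $C$, the topologies $\sigma(X,X^*)$ and $\sigma(X,E)$ agree.

For the converse, translate and scale so that $C$ contains the unit ball. Take a slice $S$ of $C$ of diameter less than $1/2$, and a point $a\in S\cap\partial C$. Let $B^*$ be the dual unit ball, and put

$$F(x)=B^*\quad(x\notin S),\qquad F(x)=\{v\in B^*:\langle v,a\rangle\le-1/2\}\quad(x\in S).$$

This mapping is upper semi-continuous because $S$ is weakly open in $C$. If $x\in\partial C$ and $-v$ is a subgradient of the gauge of $C$ at $x$, then $v\in B^*\cap N_C(x)$ and $\langle v,x\rangle=-1$. Hence $v\in F(x)$. Finally, $0\notin F(a)$. □

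## § 2. SINGLE-VALUED MAPPINGS

### 1. A concave potential.

In view of Theorem 2, we now let $X$ be an infinite-dimensional reflexive Banach space and $C$ a body. Inward\* fields are then continuous for the weak topologies, and bounded.

Assume $0\in\operatorname{int}C$, let $p$ be the gauge of $C$, and use the equivalent norm $\|x\|=p(x)+p(-x)$. Limits of bounded real sequences are taken along a fixed free ultrafilter on the integers.

Let $\mathcal U$ be the set of weakly null sequences $u=(u_n)$ with $p(u_n)=1$. For $u\in\mathcal U$ and $x\in\operatorname{int}C$ put

$$\lambda_n(x)=\max\{\lambda:x+\lambda u_n\in C\},\qquad\rho_u(x)=\lim\lambda_n(x).$$

Thus $\rho_u(x)$ is the unique $\lambda>0$ with $\lim p(x+\lambda u_n)=1$. The function $\rho_u$ is concave, and $|\rho_u(x)-1|\le\|x\|$. In particular it is Lipschitz on $\{\|x\|\le1/2\}$, with a constant $L$ independent of $u$.

**Theorem 3.** For every inward\* field $F$ on $C$ there is a constant $M_F$ with the following property. If $u\in\mathcal U$, $x\in\operatorname{int}C$ and $F(x)\ne0$, then $F(x)/\beta$ is a supergradient of $\rho_u$ at $x$ for some $\beta\in(0,M_F]$.

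*Proof.* The points $z_n=x+\lambda_n(x)u_n$ lie in $\partial C$ and tend weakly to $x$. Put $\beta=-\lim\langle F(z_n),u_n\rangle$. This number is bounded independently of $x$ and $u$. It is nonnegative because $\langle F(z_n),x-z_n\rangle\ge0$. For $y\in\operatorname{int}C$ we have $\langle F(z_n),y+\lambda_n(y)u_n-z_n\rangle\ge0$, and in the limit

$$\beta\,(\rho_u(y)-\rho_u(x))\le\langle F(x),y-x\rangle.$$

If $\beta$ were $0$, this would force $F(x)=0$. □

So one field points along the supergradients of all the functions $\rho_u$. This strongly restricts the space.

### 2. The spaces which carry a nonzero field.

**Definition 2** (Kalton [7]). A norm $|\cdot|$ has *property (M)* if $\limsup|x+u_n|=\limsup|y+u_n|$ whenever $|x|=|y|$ and $(u_n)$ is weakly null.

By passing to subsequences one sees that this is equivalent to $|x+u_n|-|y+u_n|\to0$ for all such $x,y,(u_n)$.

**Theorem 4.** For an infinite-dimensional separable reflexive Banach space $X$, the following are equivalent:

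a) some body in $X$ carries an inward\* field which is not identically zero;

b) $X$ has an equivalent norm with property (M);

c) there is an even continuous convex function $\Psi\ge0$ on $X$, vanishing only at $0$, such that $C=\{\Psi\le1\}$ is a body, $\Psi$ is Gâteaux differentiable on $C$, and $\Psi'$ is weak-to-weak continuous on $C$.

In case c), $-\Psi'$ is an inward\* field on $C$ whose only zero is $0$.

The last assertion is clear, and gives c) ⇒ a). For the rest, $X$ is separable. We show that each of a) and b) produces a body satisfying the following condition, and that this condition implies both b) and c).

**(R)** There are a closed linear hyperplane $Y$ and constants $\delta,K>0$ such that

$$0\le1-\rho_u(x)\le K\,(1-\rho_w(x))\qquad(u,w\in\mathcal U,\ x\in Y,\ \|x\|\le\delta).$$

**Lemma 1.** If a) holds, then some body satisfies (R).

*Proof.* The interior of the body is dense in it, so after a translation we have $0\in\operatorname{int}C$ and $F(0)\ne0$. Choose a unit vector $h$ and $\delta_1\in(0,1/2)$ such that $\langle F(x),h\rangle$ has a positive lower bound on the ball $B=\{\|x\|\le\delta_1\}$. By Theorem 3 there is $\gamma>0$ such that, for all $u\in\mathcal U$,

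$$\gamma t\le\rho_u(x+th)-\rho_u(x)\le Lt\qquad(t\ge0;\ x,\,x+th\in B). \tag{2.1}$$

Fix $w\in\mathcal U$ and put $\delta=\delta_1/(1+1/\gamma)$. For $\|x\|\le\delta$ there is a unique $\theta(x)\in[-\delta/\gamma,\delta/\gamma]$ with $\rho_w(x+\theta(x)h)=1$. By (2.1), $\theta$ is Lipschitz, and $\theta(0)=0$.

Consider the Lipschitz path $z(t)=tx+\theta(tx)h$, $0\le t\le1$. For $u\in\mathcal U$ let $g_u(t)$ be the supergradient of $\rho_u$ at $z(t)$ given by Theorem 3. The function $s\mapsto\rho_u(z(s))-\langle g_u(t),z(s)\rangle$ is largest at $s=t$. Therefore

$$(\rho_u\circ z)'(t)=\langle g_u(t),z'(t)\rangle\quad\text{for almost every }t.$$

For $u=w$ the left side vanishes. All the $g_u(t)$ are positive multiples of $F(z(t))$, so it vanishes for every $u$. Thus $\rho_u(x+\theta(x)h)=\rho_u(0)=1$ for all $u\in\mathcal U$.

Let $Y=\ker F(0)$. For $x\in Y$ with $\|x\|\le\delta$, Theorem 3 at the origin gives $\rho_u(x)\le1$. Hence $\theta(x)\ge0$, and (2.1) gives $\gamma\theta(x)\le1-\rho_u(x)\le L\theta(x)$ for every $u$. □

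**Lemma 2.** If b) holds, then some body satisfies (R).

*Proof.* Let $|\cdot|$ have property (M), and let $B$ be its unit ball. Take a slice of $B$ of $|\cdot|$-diameter less than $1/2$, and a point $a$ in it with $0<\alpha=|a|<1$. Put $C=B-a$. If $u\in\mathcal U$, then $a+u_n$ is eventually in the slice, so $\lim|u_n|\le1/2$.

The number $\rho_u(x)$ is the positive root $\lambda$ of $\lim|a+x+\lambda u_n|=1$. By (M) it has the form $R_u(|a+x|)$. The function $R_u(s)=\rho_u((s/\alpha-1)a)$ is concave and positive on $[0,1)$, with $R_u(0)\ge2$ and $R_u(\alpha)=1$. Consequently

$$s-\alpha\le1-R_u(s)\le\frac{s-\alpha}{1-\alpha}\qquad(\alpha\le s<1).$$

Take for $Y$ the kernel of a functional norming $a$. Then $|a+x|\ge\alpha$ on $Y$, and (R) follows. □

### 3. Consequences of condition (R).

Assume (R). Embed $(X,\|\cdot\|)$ isometrically in the space $Z$ of continuous functions on $[0,1]$, which has a monotone Schauder basis. Fix a weakly null sequence $(e_n)$ of unit vectors in $Y$. For $z\in Z$ and real $s$ put

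$$\nu(z,s)=\max\{|s|,\ \lim\|z+se_n\|,\ \lim\|z-se_n\|\},\qquad\Phi(z)=\nu(z,1)-1.$$

The function $\Phi$ is even, convex and $1$-Lipschitz, and

$$\max\{0,\|z\|-1\}\le\Phi(z)\le\|z\|.$$

**Lemma 3.** There is $K\ge1$ such that, for every $x\in Y$ and every weakly null sequence $(u_n)$ in $X$ with $1/2\le\lim\|u_n\|\le2$,

$$\Phi(x/K)\le\lim\|x+u_n\|-\lim\|u_n\|\le\Phi(Kx). \tag{2.2}$$

*Proof.* For nonnegative convex functions vanishing at $0$, write $f\approx g$ if $f(x/K')\le g(x)\le f(K'x)$ near $0$ in $Y$, with $K'$ and the neighbourhood independent of the sequence considered. By convexity, a factor bounded away from $0$ and $\infty$ does not affect this relation. Fix $w\in\mathcal U$ and put $\varphi=1-\rho_w$.

Let $u\in\mathcal U$ and $\|x\|\le1/8$. The convex function $\tau(\lambda)=\lim p(x+\lambda u_n)$, $\lambda\ge0$, is $1$-Lipschitz and satisfies $|\tau(\lambda)-\lambda|\le1/8$. Its slopes on $[1/2,\infty)$ therefore lie in $[1/2,1]$. Since $\tau(\rho_u(x))=1$ and $\rho_u(x)\ge7/8$, condition (R) gives

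$$\lim p(x+u_n)-1\approx\varphi(x).$$

For $(u_n)$ as in the statement, $\lim p(u_n)$ lies in a fixed compact subinterval of $(0,\infty)$. Normalizing $u_n$ and using the homogeneity of $p$, we get $\lim p(x+u_n)-\lim p(u_n)\approx\varphi(x)$. Add the same relation for $-x$ and $(-u_n)$. The middle term $\Delta(x)$ of (2.2) then satisfies $\Delta(x)\approx\varphi(x)+\varphi(-x)$. The choices $u_n=\pm e_n$ show that $\Phi$ satisfies this relation too. So (2.2) holds on some ball $\|x\|\le\delta'<1$.

It remains to enlarge $K$. For $\|x\|\ge\delta'$ we have $\Delta(x)\le\|x\|\le\Phi(Kx)$ as soon as $K\ge1+1/\delta'$. For $\|x\|\le4$, convexity gives $\Delta(x)\ge\Delta(\delta'x/4)$. For $\|x\|\ge4$ we have $\Delta(x)\ge\|x\|-2\ge\Phi(x/2)$. □

**Lemma 4.** There are finite-rank operators $A_k:X\to Z$ $(k\ge0)$, with $\sum_kA_kx=x$ for all $x\in X$, such that

$$\Psi_0(x)=\sum_{k\ge0}\Phi(A_kx)$$

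is finite on $X$ and tends to $\infty$ as $\|x\|\to\infty$.

*Proof.* Write $d(z)=\operatorname{dist}(z,Y)$ and $H(z)=\lim\|z+e_n\|$. Then $H$ is $1$-Lipschitz, $H(0)=1$ and $H(z)\ge\|z\|$. By (2.2), $H\ge1$ on $Y$.

I. *A uniform form of (2.2).* We select a subsequence $(P_j)$ of the basis projections $(Q_n)$ of $Z$ such that

$$\Phi(z/K)-\varepsilon\le H(z+w)-H(w)\le\Phi(Kz)+\varepsilon,\qquad\varepsilon=2^{-j}+4K(d(z)+d(w)), \tag{2.3}$$

whenever

$$z\in P_jZ,\quad\|z\|\le8,\quad P_{j+1}w=0,\quad H(w)\le3/2,\quad d(w)\le1/8.$$

Suppose $P_j$ is chosen and no later $Q_n$ can serve as $P_{j+1}$. Let $z_n,w_n$ be corresponding counterexamples. Choose $w_n'=w_n+e_{m(n)}$ so that $\|Q_nw'_n\|<1/n$, and so that $\|w'_n\|$ and $\|z_n+w'_n\|$ are within $1/n$ of $H(w_n)$ and $H(z_n+w_n)$. Let $y_n\in Y$ be nearest to $w'_n$. Along a subsequence, $z_n\to z$, $y_n\to y$ weakly, and $d(w'_n)=d(w_n)\to t\le1/8$.

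For each $i$ we have $Q_iw'_n\to0$, so $\|Q_iy\|\le t$. Hence $\|y\|\le t$. The sequence $u_n=y_n-y$ is weakly null and $\lim\|u_n-w'_n\|\le2t\le1/4$. As $7/8\le H(w_n)\le3/2$, Lemma 3 applies to $(u_n)$ and a point of $Y$ nearest to $z$. It yields both inequalities of (2.3) in the limit, with error $(K+1)d(z)+4t\le4K(d(z)+t)$. This contradicts the choice of $z_n,w_n$.

II. *Definition of the operators.* The seminorms

$$d_j(y)=d(P_jy)+\|P_{j+1}y-P_jy\|$$

are weakly continuous and uniformly bounded on the weakly compact unit ball of $Y$, and they tend to $0$ pointwise. So they tend weakly to $0$ in the space of continuous functions on that ball. Put $\eta=1/(200K)$. By Mazur's theorem there are successive finite sets of integers $I_1<I_2<\cdots$ and weights $\alpha_j\ge0$, with sum $1$ over each $I_k$, such that

$$\sum_{j\in I_k}\alpha_jd_j(y)\le\eta4^{-k}\|y\|\quad(y\in Y),\qquad2^{-j}\le\eta4^{-k}\quad(j\in I_k). \tag{2.4}$$

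On $Y$ define $T_0=0$, $T_k=\sum_{j\in I_k}\alpha_jP_j$ and $A_k=T_k-T_{k-1}$ for $k\ge1$. Then $\sum_{k\ge1}A_ky=y$ and $d(A_ky)\le5\eta4^{-k}\|y\|$.

III. *Finiteness.* Fix $y\in Y$. Let $k$ be so large that $\|y-P_ly\|\le1/8$ for all $l\ge\min I_{k-1}$. For $i\in I_{k-1}$ and $j\in I_k$, apply (2.3) to $z=(P_j-P_i)y$ and $w=y-P_{j+1}y$. We have $d(z)\le d_i(y)+d_j(y)$ and $d(w)\le d_j(y)$. Replacing $P_{j+1}y$ by $P_jy$ costs at most $d_j(y)$ in each value of $H$. Hence

$$\Phi\big((P_j-P_i)y/K\big)\le H(y-P_iy)-H(y-P_jy)+2^{-j}+10K\big(d_i(y)+d_j(y)\big).$$

Average with the weights $\alpha_i\alpha_j$. Convexity and (2.4) give

$$\Phi(A_ky/K)\le h_{k-1}-h_k+O(4^{-k}),\qquad h_k=\sum_{j\in I_k}\alpha_jH(y-P_jy)\ge0.$$

So $\sum_k\Phi(A_ky/K)<\infty$ for every $y\in Y$.

IV. *Growth.* Suppose that $y\in Y$, $\|y\|=4$ and $\sum_{k\ge1}\Phi(KA_ky)\le1/4$. Fix $m$, and let $w_k$ be the sum of the $A_ly$ with $k\le l\le m$ and $l-k$ even. Then $d(w_k)\le30\eta4^{-k}<1/8$.

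For $j=\max I_k$ we have $A_ky\in P_jZ$, $\|A_ky\|\le8$ and $P_{j+1}w_{k+2}=0$. So, provided $H(w_{k+2})\le3/2$, (2.3) gives

$$H(w_k)\le H(w_{k+2})+\Phi(KA_ky)+100K\eta4^{-k}\qquad(k\le m).$$

The last terms have sum at most $1/6$. Starting from $H(0)=1$, downward induction shows that $H(w_k)\le3/2$ for all $k$. Thus $\|T_my\|\le\|w_1\|+\|w_2\|\le3$. For large $m$ this contradicts $\|y\|=4$.

Therefore $\sum_{k\ge1}\Phi(A_ky)>1/4$ when $\|y\|=4K$. By convexity this sum tends to $\infty$ with $\|y\|$.

Finally let $\pi$ be a bounded projection of $X$ onto $Y$. Replace $A_k$ by $A_k\pi$ and put $A_0=I-\pi$. Since $\Phi(A_0x)\ge\|A_0x\|-1$, the lemma follows. □

The function $\Psi_0$ is convex, finite and lower semi-continuous on a Banach space. Hence it is continuous.

### 4. Proof of Theorem 4.

By Lemmas 1–4 it is enough to derive b) and c) from the operators $A_k$.

I. *Proof of b).* For $s\ge0$, the function $\nu(z,s)$ is nondecreasing and $1$-Lipschitz in $s$. Also $\nu(z,s)\ge s=\nu(0,s)$. For a sequence $\zeta=(z_k)_{k\ge0}$ in $Z$ define, following [7],

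$$s_{-1}=0,\qquad s_k=\nu(z_k,s_{k-1}),\qquad|\zeta|=\sup_ks_k.$$

Each $s_k$ is a seminorm in $\zeta$. The increment $\nu(z,s)-s$ is at most $\Phi(z)$ for $s\ge1$, and at least $\Phi(z)$ for $s\le1$. Therefore

$$|\zeta|\le1+\sum_k\Phi(z_k),\qquad\text{and}\qquad|\zeta|\le1\ \Rightarrow\ \sum_k\Phi(z_k)\le1. \tag{2.5}$$

By Lemma 4 and the continuity of $\Psi_0$, the formula $|x|=|(A_kx)_k|$ defines an equivalent norm on $X$.

Split the sequence $(A_kx)_k$ as $x^m+x_m$, where $x^m$ keeps the terms with $k\le m$ and $x_m$ keeps the others. Applying (2.5) to $tx_m$ for each $t>0$ shows that $|x_m|\to0$. Also $|x^m|\to|x|$.

Let $|x|=|y|$ and let $(u_n)$ be weakly null. For fixed $m$ we have $|(u_n)^m|\to0$, since the $A_k$ have finite rank. The number $|x^m+(u_n)_m|$ depends on $x$ only through $|x^m|$, and it does so in a $1$-Lipschitz way. Hence

$$\limsup_n\big|\,|x+u_n|-|y+u_n|\,\big|\le|x_m|+|y_m|+\big|\,|x^m|-|y^m|\,\big|.$$

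The right side tends to $0$ as $m\to\infty$. This is property (M).

II. *Proof of c).* On the finite-dimensional space $A_kX$ choose an even convex $C^1$ function $\Phi_k\ge0$, vanishing only at $0$, with

$$\Phi(z)-2^{-k}\le\Phi_k(z)\le\Phi(z)+2^{-k}(1+\|z\|).$$

To obtain it, mollify $\Phi$ with an even kernel, subtract the value at $0$, and add $2^{-k}(\sqrt{1+\|z\|_2^2}-1)$, where $\|\cdot\|_2\le\|\cdot\|$ is a Euclidean norm. Then

$$\Psi(x)=\sum_k\Phi_k(A_kx)$$

is finite, even, convex and continuous. It vanishes only at $0$, and its sublevel sets are bounded. Choose $r>0$ so that $\Psi\le1$ on the ball of radius $2r$.

We claim that $\inf_{\|x\|=r}\Psi(x)>0$. Otherwise there are $v_n$ with $\|v_n\|=r$ and $\Psi(v_n)\to0$. They tend weakly to $0$, because $\Psi$ is weakly lower semi-continuous and vanishes only at $0$. For any $x$ and $m$,

$$\Psi(x+v_n/2)\le\sum_{k\le m}\Phi_k\big(A_k(x+v_n/2)\big)+\tfrac12\sum_{k>m}\Phi_k(2A_kx)+\tfrac12\Psi(v_n).$$

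Thus $\limsup_n\Psi(x+v_n/2)\le\Psi(x)$. Every slice of the bounded convex set $\{\Psi<1\}$ then has diameter at least $r/2$, which is impossible.

So for some $b>0$ the body $C=\{\Psi\le b\}$ lies in the open ball of radius $r$. For $\|x\|\le r$, $h\in X$ and $t>0$, convexity gives

$$\sum_{k>m}\big|\langle\Phi_k'(A_kx),A_kh\rangle\big|\le\frac1t\sum_{k>m}\max_\pm\Phi_k(A_kx\pm tA_kh)\le\frac1{2t}\Big(1+\sum_{k>m}\Phi_k(2tA_kh)\Big).$$

Let first $m$ and then $t$ tend to $\infty$. We see that $\sum_k\langle\Phi'_k(A_kx),A_kh\rangle$ converges uniformly for $\|x\|\le r$. Its sum is therefore $\langle\Psi'(x),h\rangle$ for $\|x\|<r$. Each term is weakly continuous in $x$, so the sum is too. The function $\Psi/b$ satisfies c). □

**Corollary.** Let $C$ and $X$ be as in §1, and suppose that $C$ carries an inward\* field which is not identically zero. Then $(X,\|\cdot\|)$ is reflexive, and each of its separable closed subspaces has an equivalent norm with property (M).

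*Proof.* Apply Theorem 2. Take $a\in\operatorname{int}C$ and $h$ with $\langle F(a),h\rangle\neq0$. Enlarge the given subspace to an infinite-dimensional separable closed subspace $X_1$ containing $a$ and $h$. Restricting the functionals $F(x)$ to $X_1$ gives a nonzero inward\* field on $C\cap X_1$. Now use Theorem 4 and the fact that (M) passes to subspaces. □

## § 3. SOME APPLICATIONS

### 1. Normal fields and derivatives of convex functionals.

Reflexive Orlicz and modular sequence spaces can be renormed to have property (M) [7]. So can the Kalton–Peck twisted Hilbert space [1]. Each of these spaces therefore contains a body carrying an inward\* field with exactly one zero.

The renorming in Theorem 4 cannot be omitted, even for symmetric bodies. On $\ell_2\oplus\ell_3$ the function $\|x\|_2^2+\|y\|_3^3$ satisfies c). But its body is the unit ball of a norm without (M). To see this, add the unit vectors of $\ell_2$ to a fixed unit vector of $\ell_2$, and then to one of $\ell_3$. The limiting norms are $\sqrt2$ and the root $\lambda$ of $\lambda^{-2}+\lambda^{-3}=1$, which differ.

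In the other direction, Kalton [7] proved that a separable nonatomic order continuous Banach lattice can be renormed to have (M) only if it is lattice isomorphic to $L_2$. So the next theorem applies to $L_q[0,1]$ for $1<q<\infty$, $q\ne2$.

**Theorem 5.** Let $X$ be a separable reflexive space having no equivalent norm with property (M).

1) If $U$ is a nonempty relatively weakly open subset of a body $C$, there is no weak-to-weak continuous $G:U\to X^*$ with $0\ne G(x)\in N_C(x)$ for all $x\in U\cap\partial C$.

2) Let $f$ be a continuous, convex, Gâteaux differentiable function on $X$, with $f(x)\to\infty$ as $\|x\|\to\infty$. If $\mu\ge0$ is any function on $X$ for which $\mu f'$ is weakly sequentially continuous, then $\mu f'\equiv0$.

*Proof.* 1) Since $\partial C$ is weakly dense in $C$, there is $a\in U\cap\partial C$. Take a weakly continuous $\chi\ge0$ on $C$, with weakly closed support in $U$ and $\chi(a)=1$. Then $\chi G$, extended by zero, is a nonzero inward\* field. This contradicts Theorem 4.

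2) For $t>\inf f$ the set $\{f\le t\}$ is a body, and its weak topology is metrizable. So $-\mu f'$ is an inward\* field on it, and vanishes there by Theorem 4. □

### 2. The common zeros on classical balls.

Let $1<q<\infty$ and write $j(t)=|t|^{q-1}\operatorname{sgn}t$.

On the unit ball of $\ell_q$, the field $x\mapsto-(j(x_i))_i$ vanishes only at the origin. By Theorem 1, *every inward\* mapping on this ball vanishes at the origin*, and there is no other common zero.

On the unit ball of $L_q[0,1]$, $q\ne2$, *all inward\* mappings vanish on one concentric ball of positive radius*. Indeed, there is a two-valued function $\omega$ of period $1$ with

$$\int_0^1|\omega|^q=1,\qquad\int_0^1j(\omega)=0,\qquad r=\int_0^1\omega>0.$$

For $\|f\|_q=1$, normalize the functions $f(t)\omega(nt)$ to unit vectors $z_n$. Then $z_n\to rf$ and $j(z_n)\to0$ weakly. If $F$ is an inward\* mapping, $F(z_n)$ contains a multiple of $j(z_n)$, with bounded coefficients. The graph of $F$ is closed, so $0\in F(rf)$. The sphere of radius $r$ is weakly dense in the ball of radius $r$, and the assertion follows.
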